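# The Sample Complexity of Entropic Optimal Transport with Many Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation in entropic optimal transport with $m$ marginals, regularization $\varepsilon$ and a bounded measurable cost, given $n$ samples per marginal. The best known dimension-free error bounds grow exponentially with $m$. We remove this growth. If the cost has range $L$, the plug-in estimator attains the parametric rate for both the value and the coupling, with constants that do not depend on $m$. If no single coordinate can change the cost by more than $\ell$, its worst-case bias is $\varepsilon m(e^{\ell/2\varepsilon}-1)^2/n$ up to absolute constants, for all $n\ge e^{\ell/\varepsilon}$. For $\ell\le\varepsilon$, we show that the minimax squared error for integrals of bounded functions under the optimal coupling is of order $\min\{1,(1+m\ell^2/\varepsilon^2)/n\}$, and that the plug-in estimator attains it.

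## 1 Introduction

Classical optimal transport looks for the cheapest coupling of two distributions. Many tasks, the computation of Wasserstein barycenters among them, require coupling a large number $m$ of distributions at once [1, 2]. In practice the problem is usually solved with an entropic penalty, which makes it amenable to matrix and tensor scaling [3, 4].

The marginals are rarely known, and are typically replaced by empirical measures. For two marginals, the penalty is known to help here as well. The resulting plug-in estimator converges at the parametric rate [5, 6], and for bounded costs the constants are free of the dimension [7].

Much less is known when $m$ is large. Li and Chen [8] extended the dimension-free theory to any fixed $m$. Their bound on the mean squared error of the value is of order
$$
\frac{m^3\varepsilon^2\,e^{(10m+10)\|c\|_\infty/\varepsilon}}{n},\tag{1}
$$
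where $c$ is the cost. It asks for $e^{\Omega(m)}$ samples per marginal when $\|c\|_\infty$ is fixed, and for $e^{\Omega(m^2)}$ when $c$ is a sum of $m$ terms of unit size. The empirical problem has $n^m$ unknowns and only $mn$ observations, so an exponential price is conceivable. This paper determines how the number of marginals actually enters the sample complexity.

### 1.1 Main Contributions and Paper Organization

We treat the two usual normalizations of the cost, with no assumption on smoothness or dimension.

First, suppose that the cost has range $L$. We prove (Theorem 1) that the bias of the value is at most of order
$$
\frac{\varepsilon\,(1+L/\varepsilon)^2\,e^{L/\varepsilon}}{n},
$$
with corresponding mean squared error bounds for the value and the coupling. These bounds hold for all $m$ and $n$, and contain no $m$.

Second, suppose that one coordinate can change the cost by at most $\ell$, so that the range may grow linearly with $m$. For $n\ge e^{\ell/\varepsilon}$, we prove (Theorems 1 and 2) that the worst-case bias is
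$$
\Theta\bigg(\frac{\varepsilon m\,(e^{\ell/2\varepsilon}-1)^2}{n}\bigg).
$$
The value divided by $m$ can therefore be estimated with $n$ independent of $m$. The coupling is harder to estimate. For $\ell\le\varepsilon$, the minimax squared error for the integral of a bounded function is (Theorems 1 and 3)
$$
\Theta\bigg(\min\Big\{1,\ \frac{1+m\ell^2/\varepsilon^2}{n}\Big\}\bigg).
$$
We are not aware of earlier bounds for general bounded costs that are subexponential in $m$, or of earlier lower bounds in terms of $m$.

Sections 2 and 3 cover earlier work and the setting. Sections 4 and 5 state the upper and lower bounds. Section 6 derives the upper bounds from four lemmas, and Section 7 lists what remains open. The appendices prove the lemmas and the lower bounds.

## 2 Related Work

### 2.1 Two-marginal Entropic Transport

Parametric rates with dimension-dependent constants were established in [5, 6], and were adapted to intrinsic dimension in [9, 10]. Rigollet and Stromme [7] obtained dimension-free rates for bounded costs from strong concavity of the empirical dual. Their constants are exponential in $1/\varepsilon$, and they leave the improvement of this dependence open. Recent work treats general regularizers [11], uniform convergence of the potentials [12], and joint minimax rates in $n$ and $\varepsilon$ [13].

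### 2.2 Multi-marginal Entropic Transport

Existence and duality for bounded costs are due to [14, 15]. Rates that depend on smoothness and dimension are given in [16] for the plug-in estimator and in [17] for a neural estimator. Stability bounds that are asymptotically independent of $m$ are proved in [18] for Schrödinger bridges with many marginal constraints in time. That setting and its regularity conditions differ from ours.

The closest work is [8], which uses our sampling model and assumptions. Besides (1), it proves concentration for the coupling, limit laws and bootstrap validity, all for fixed $m$. Its strong concavity estimate uses a uniform bound on the sum of the $m$ potentials, and this produces the factor $m$ in the exponent. Our analysis needs no such bound.

### 2.3 Techniques

Like [7, 8], we expand the empirical problem around the population potentials. Lemma 1 bounds a normalized variance by applying the Bhatia–Davis inequality [19] and maximizing over the unknown mean, a step used by Bahrami, Mortensen and Talebi [20] for entropic Bellman operators. The same lemma uses the classical decay of the number of ancestors in the Wright–Fisher model [21]. The planted distribution in Lemma 3 is of the kind used in soft covering [22]. Lemma 6 is an instance of Bach's self-concordance bound [23].

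## 3 Background

**Notations.** We write $[n]=\{1,\dots,n\}$ and $\nu(g)=\int g\,d\nu$. The measure with density $g$ with respect to $\nu$ is $g\nu$, and $\operatorname{osc}g=\sup g-\inf g$. Subscripts $i$, $-i$, $<i$ and $\le i$ select coordinates or marginals. The letter $C$ denotes an absolute constant that may change between occurrences.

### 3.1 Entropic Multi-marginal Optimal Transport

Let $m\ge2$, let $\mu_1,\dots,\mu_m$ be probability measures on standard Borel spaces $\mathcal X_1,\dots,\mathcal X_m$, and let $\mu=\otimes_i\mu_i$. For a bounded measurable cost $c$ and $\varepsilon>0$, define
$$
S=S(\mu_1,\dots,\mu_m)=\min_\gamma\ \gamma(c)+\varepsilon\,\mathrm{KL}(\gamma\|\mu),
$$
where $\gamma$ ranges over couplings of $\mu_1,\dots,\mu_m$. By [14, 15], the minimizer $\pi$ is unique, and there are bounded functions $f_i$, called potentials, such that
$$
\pi=p\mu,\qquad p(x)=e^{(\sum_if_i(x_i)-c(x))/\varepsilon},\qquad \int p(x_i,\cdot)\,d\mu_{-i}=1.\tag{2}
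$$
We modify each $f_i$ on a null set so that the last equation holds for every $x_i$. Note that $S=\sum_i\mu_i(f_i)$.

Take any marginals $\nu_i$ and any bounded functions $g_i$. Put $\nu=\otimes_i\nu_i$ and $q=e^{(\sum_ig_i-c)/\varepsilon}$. Expanding the relative entropy shows that every coupling $\gamma$ of the $\nu_i$ satisfies
$$
\gamma(c)+\varepsilon\mathrm{KL}(\gamma\|\nu)=\sum_i\nu_i(g_i)-\varepsilon\log\nu(q)+\varepsilon\,\mathrm{KL}\Big(\gamma\,\Big\|\,\frac{q\nu}{\nu(q)}\Big).\tag{3}
$$
Hence a coupling proportional to $q\nu$ is optimal. Since $-\log u\ge1-u$, we also get
$$
S(\nu_1,\dots,\nu_m)=\max_{g}\ \sum_i\nu_i(g_i)-\varepsilon\nu(q)+\varepsilon.\tag{4}
$$
As a function of any one marginal, $S$ is thus a supremum of affine functionals. In particular it is convex, and replacing that marginal by an unbiased random measure cannot lower it in expectation.

### 3.2 Estimation from Samples

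We observe independent datasets $\mathcal D_i=(X_{i,1},\dots,X_{i,n})\sim\mu_i^{\otimes n}$ for $i\in[m]$. The cost and $\varepsilon$ are known. The targets are $S$ and $\pi(\varphi)$, for a given measurable $\varphi$ with $|\varphi|\le1$.

**Oscillation Parameters.** Define
$$
L=\operatorname{osc}c,\qquad \ell_i=\sup\{|c(x)-c(x')|:x_{-i}=x'_{-i}\},\qquad\lambda=L/\varepsilon,\qquad\kappa=e^\lambda .
$$
Then $\ell_i\le L\le\sum_j\ell_j$, and (2) gives $\operatorname{osc}f_i\le\ell_i$. Our bounds are stated in terms of
$$
\Gamma_{\rm loc}=\sum_{i=1}^m\big(e^{\ell_i/2\varepsilon}-1\big)^2,\qquad\Gamma_{\rm glob}=(1+\lambda)^2e^\lambda .
$$

## 4 The Plug-in Estimator

Let $\widehat\mu_i$ be the empirical measure of $\mathcal D_i$ and let $\widehat\mu=\otimes_i\widehat\mu_i$. The plug-in estimator consists of $\widehat S=S(\widehat\mu_1,\dots,\widehat\mu_m)$ and the corresponding optimal coupling $\widehat\pi$.

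### 4.1 Performance Guarantee

**Theorem 1 (Sample Complexity of the Plug-in Estimator).** *The following hold for all $m\ge2$ and $n\ge1$.*

*(a) In terms of the coordinate oscillations,*
$$
0\le\mathbb E\widehat S-S\le\frac{12\,\varepsilon\,\Gamma_{\rm loc}}{n},\qquad\operatorname{Var}\widehat S\le\frac{\sum_i\ell_i^2}{4n}.
$$

*(b) In terms of the range,*
$$
\mathbb E\widehat S-S\le\frac{C\varepsilon\,\Gamma_{\rm glob}}{n},\qquad\mathbb E(\widehat S-S)^2\le\frac{C\varepsilon^2(1+\lambda)^3e^\lambda}{n}.
$$

*(c) For every measurable $\varphi$ with $|\varphi|\le1$,*
$$
\mathbb E\big(\widehat\pi(\varphi)-\pi(\varphi)\big)^2\le\frac{C\,(1+\min\{\Gamma_{\rm loc},\Gamma_{\rm glob}\})}{n}.
$$

**Remark 1.** Since $L\le2\|c\|_\infty$, part (b) replaces the exponent $(10m+10)\|c\|_\infty/\varepsilon$ in (1) by at most $2\|c\|_\infty/\varepsilon$, and removes the factor $m^3$. Now let $c$ be a sum of $[0,1]$-valued pairwise terms over the edges of a graph of maximum degree $d$. Then $\ell_i\le d$, and part (a) bounds the root mean squared error of $\widehat S/m$ by $d/\sqrt{4mn}+12\varepsilon e^{d/\varepsilon}/n$.

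**Remark 2 (Barycenters).** Let all marginals be supported in a set of diameter $D$ in a separable Hilbert space, and let $c(x)=m^{-2}\sum_{i<j}\|x_i-x_j\|^2$. The law of $m^{-1}\sum_ix_i$ under $\pi$ is the regularized barycenter studied in [8], with equal weights. Here $\ell_i\le D^2/m$, so $\Gamma_{\rm loc}\le D^4/(m\varepsilon^2)$ whenever $m\ge D^2/\varepsilon$. In that case,
$$
\mathbb E\widehat S-S\le\frac{12D^4}{\varepsilon mn},\qquad\mathbb E\big(\widehat\pi(\varphi)-\pi(\varphi)\big)^2\le\frac Cn\Big(1+\frac{D^4}{m\varepsilon^2}\Big).
$$
These bounds are polynomial in $1/\varepsilon$ and improve as marginals are added.

## 5 Sample Complexity Lower Bounds

The first lower bound concerns the plug-in estimator, and the second holds for all estimators.

**Theorem 2 (Bias).** *Let $m\ge2$, $\ell>0$ and $n\ge e^{\ell/\varepsilon}$. There is an instance with $\max_i\ell_i\le\ell$ for which*
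$$
\mathbb E\widehat S-S\ge\frac{\varepsilon m\,(e^{\ell/2\varepsilon}-1)^2}{96\,n}.
$$
*There is also an instance with $L=\ell$ whose bias is at least $\varepsilon(e^{L/2\varepsilon}-1)^2/(32n)$.*

So the bias bound in Theorem 1(a) is sharp up to an absolute constant. For $\lambda\ge1$, the one in Theorem 1(b) is sharp up to a factor $O(\lambda^2)$.

**Theorem 3 (Minimax Lower Bound).** *Let $m\ge2$, $n\ge1$, $0<\ell\le\varepsilon$ and $\mathcal X_i=\{-1,1\}$. There are a cost with $\max_i\ell_i\le\ell$ and a function $\varphi$ with $|\varphi|\le1$ such that*
$$
\inf_{\widehat t}\ \sup_{\mu_1,\dots,\mu_m}\mathbb E\big(\widehat t-\pi(\varphi)\big)^2\ge\frac1C\min\Big\{1,\frac{1+m\ell^2/\varepsilon^2}{n}\Big\},
$$
*where $\widehat t$ ranges over all estimators. There is also a cost with $\max_i\ell_i\le\ell$ for which the minimax squared error for $S$ is at least $m\ell^2/(Cn)$.*

When $\max_i\ell_i\le\ell\le\varepsilon$, we have $\Gamma_{\rm loc}\le m\ell^2/\varepsilon^2$. Over this class of costs, the plug-in estimator is therefore minimax optimal for the coupling at every sample size. It is minimax optimal for the value once $n\ge m\ell^2/\varepsilon^2$.

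## 6 Analysis: Proof of Theorem 1

### 6.1 Preliminaries

Restrict the population density $p$ to the data and normalize it:
$$
U=\widehat\mu(p),\qquad\pi^\circ=\frac{p\,\widehat\mu}{U},\qquad Y=\sum_i(\widehat\mu_i-\mu_i)(f_i).
$$
Then $\mathbb EU=1$ and $\mathbb EY=0$, and (3) gives
$$
\widehat S-S=Y-\varepsilon\log U+\varepsilon\,\mathrm{KL}(\widehat\pi\|\pi^\circ).\tag{5}
$$
We measure the dependence between the coordinates of $\pi$ by
$$
\Xi=\sum_{i=1}^m\Xi_i,\qquad\Xi_i=\chi^2(\pi_{\le i}\|\pi_{<i}\otimes\mu_i),
$$
with $\Xi_1=0$. The following lemmas are proved in Appendix A.

**Lemma 1 (One Marginal against the Rest).** *For arbitrary marginals and every $i\in[m]$:*

*(i) $\chi^2(\pi\|\mu_i\otimes\pi_{-i})\le(e^{\ell_i/2\varepsilon}-1)^2$;*

*(ii) $\mathbb E\,S(\mu_1,\dots,\mu_{i-1},\widehat\mu_i,\mu_{i+1},\dots,\mu_m)-S\le12\,\varepsilon\,(e^{\ell_i/2\varepsilon}-1)^2/n$.*

**Lemma 2 (All Marginals at Once).** *Let $n\ge12(1+\lambda)\kappa$. Then $\mathbb EY^2\le\varepsilon^2\kappa/n$ and $\operatorname{Var}U\le C(1+\lambda)\kappa/n^2$. Moreover, there is an event $E$ on which $U\ge1/2$, such that*
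$$
\mathbb P(E^c)\le\frac{C(1+\lambda)\kappa}{n},\qquad\mathbb E\big[\mathrm{KL}(\widehat\pi\|\pi^\circ)\mathbf 1_E\big]\le\frac{C(1+\lambda)^2\kappa}{n}.
$$

**Lemma 3 (Planting).** *If $|\varphi|\le1$, then $\mathbb E(\pi^\circ(\varphi)-\pi(\varphi))^2\le16(1+7\Xi)/n$.*

**Lemma 4 (Total Dependence).** *We have $\Xi\le18(1+\lambda)\kappa$.*

### 6.2 Proof of Theorem 1

**Part (a).** The bias is nonnegative by (4). For the upper bound, replace the marginals by their empirical versions one at a time. At stage $i$, condition on $\mathcal D_1,\dots,\mathcal D_{i-1}$ and apply Lemma 1(ii) to the marginals $(\widehat\mu_1,\dots,\widehat\mu_{i-1},\mu_i,\dots,\mu_m)$. Summing over $i$ gives $12\varepsilon\Gamma_{\rm loc}/n$.

By (3), $\widehat S$ is also the minimum of
$$
\sum_{k\in[n]^m}q(k)\,c(X_{1,k_1},\dots,X_{m,k_m})+\varepsilon\,\mathrm{KL}\big(q\,\|\,\mathrm{Unif}([n]^m)\big)
$$
over distributions $q$ on $[n]^m$ with uniform marginals. Changing one point of $\mathcal D_i$ changes this objective by at most $\ell_i/n$ for every such $q$. The variance bound follows from Lemma 8.

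**Part (b).** Both $S$ and $\widehat S$ lie in $[\inf c,\sup c]$, so $\Delta=\widehat S-S$ satisfies $|\Delta|\le L=\varepsilon\lambda$. This proves both claims when $n<12(1+\lambda)\kappa$.

Otherwise Lemma 2 applies. On $E$ we have $|\log U|\le2|U-1|$. Also $\mathbb E[Y\mathbf 1_E]=-\mathbb E[Y\mathbf 1_{E^c}]$. By (5),
$$
\mathbb E\Delta\le\sqrt{\mathbb EY^2\,\mathbb P(E^c)}+2\varepsilon\sqrt{\operatorname{Var}U}+\varepsilon\,\mathbb E\big[\mathrm{KL}(\widehat\pi\|\pi^\circ)\mathbf 1_E\big]+L\,\mathbb P(E^c)\le\frac{C\varepsilon(1+\lambda)^2\kappa}{n}.
$$
Multiplying (5) by $\Delta$ and using $ab\le(a^2+b^2)/2$ gives
$$
\Delta^2\le(Y-\varepsilon\log U)^2+2\varepsilon L\,\mathrm{KL}(\widehat\pi\|\pi^\circ).
$$
Use this on $E$, and use $\Delta^2\le L^2$ on $E^c$. Lemma 2 then yields the mean squared error bound.

**Part (c).** Jensen's inequality gives $\mathbb E\log U\le0$. So (5) implies $\mathbb E\,\mathrm{KL}(\widehat\pi\|\pi^\circ)\le\mathbb E\Delta/\varepsilon$. By Pinsker's inequality and Lemma 3,
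$$
\mathbb E\big(\widehat\pi(\varphi)-\pi(\varphi)\big)^2\le\frac{4\,\mathbb E\Delta}{\varepsilon}+\frac{32(1+7\Xi)}{n}.
$$
Parts (a) and (b) bound the first term. For the second, data processing and Lemma 1(i) give $\Xi\le\Gamma_{\rm loc}$, while Lemma 4 gives $\Xi\le18\,\Gamma_{\rm glob}$. ∎

## 7 Conclusions

The sample complexity of entropic multi-marginal transport does not grow exponentially with the number of marginals. For costs of bounded range it is bounded uniformly in $m$. For costs of bounded coordinate oscillation, the worst-case bias and the sample size needed for the coupling are linear in $m$.

Three questions remain. The bias bounds in terms of the range differ by a factor $O(\lambda^2)$. We have not determined how the minimax error for the coupling depends on $\ell/\varepsilon$ when this ratio is large. Finally, our coupling bound is in mean square, and we do not obtain the sub-Gaussian tails of [8] with constants free of $m$.

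## References

[1] M. Agueh and G. Carlier. Barycenters in the Wasserstein space. *SIAM J. Math. Anal.*, 2011.

[2] B. Pass. Multi-marginal optimal transport: theory and applications. *ESAIM: M2AN*, 2015.

[3] M. Cuturi. Sinkhorn distances: lightspeed computation of optimal transport. *NeurIPS*, 2013.

[4] J.-D. Benamou, G. Carlier, M. Cuturi, L. Nenna and G. Peyré. Iterative Bregman projections for regularized transportation problems. *SIAM J. Sci. Comput.*, 2015.

[5] A. Genevay, L. Chizat, F. Bach, M. Cuturi and G. Peyré. Sample complexity of Sinkhorn divergences. *AISTATS*, 2019.

[6] G. Mena and J. Niles-Weed. Statistical bounds for entropic optimal transport: sample complexity and the central limit theorem. *NeurIPS*, 2019.

[7] P. Rigollet and A. J. Stromme. On the sample complexity of entropic optimal transport. arXiv:2206.13472.

[8] P. Li and X. Chen. Sample complexity and weak limits of nonsmooth multimarginal Schrödinger system with application to optimal transport barycenter. arXiv:2502.02726.

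[9] A. J. Stromme. Minimum intrinsic dimension scaling for entropic optimal transport. arXiv:2306.03398.

[10] M. Groppe and S. Hundrieser. Lower complexity adaptation for empirical entropic optimal transport. *JMLR*, 2024.

[11] A. González-Sanz, M. Nutz and A. J. Stromme. Finite-sample bounds for regularized optimal transport. arXiv:2606.25947.

[12] D. Belomestny. Uniform statistical convergence of empirical Sinkhorn potentials with exponential and polynomial dependence on the regularization parameter. arXiv:2608.29152.

[13] Minimax estimation in entropic optimal transport. arXiv:2612.36049.

[14] G. Carlier and M. Laborde. A differential approach to the multi-marginal Schrödinger system. *SIAM J. Math. Anal.*, 2020.

[15] S. Di Marino and A. Gerolin. An optimal transport approach for the Schrödinger bridge problem and convergence of Sinkhorn algorithm. *J. Sci. Comput.*, 2020.

[16] E. Bayraktar, S. Eckstein and X. Zhang. Stability and sample complexity of divergence regularized optimal transport. *Bernoulli*, 2025.

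[17] D. Tsur, Z. Goldfeld, K. Greenewald and H. Permuter. Neural estimation for scaling entropic multimarginal optimal transport. arXiv:2506.00573.

[18] R. Yao, Y.-H. Kim and G. Schiebinger. Quantitative stability of many-marginal Schrödinger bridge. arXiv:2604.15191.

[19] R. Bhatia and C. Davis. A better bound on the variance. *Amer. Math. Monthly*, 2000.

[20] A. Bahrami, O. Mortensen and M. S. Talebi. Provably efficient offline discounted reinforcement learning under recursive entropic risk. arXiv:2611.34840.

[21] J. F. C. Kingman. On the genealogy of large populations. *J. Appl. Probab.*, 1982.

[22] P. Cuff. Distributed channel synthesis. *IEEE Trans. Inf. Theory*, 2013.

[23] F. Bach. Self-concordant analysis for logistic regression. *Electron. J. Stat.*, 2010.

[24] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[25] D. Berend and A. Kontorovich. A sharp estimate of the binomial mean absolute deviation with applications. *Statist. Probab. Lett.*, 2013.

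[26] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

## Appendix A: Proofs of the Upper Bound

### A.1 Preliminary Facts

We absorb the potentials into a product measure, so that the remaining density varies by a factor of at most $\kappa$ for every $m$.

Adding a constant to $c$, assume $0\le c\le L$. Define
$$
\alpha_i=\frac{e^{f_i/\varepsilon}\mu_i}{\mu_i(e^{f_i/\varepsilon})},\quad\alpha=\otimes_i\alpha_i,\quad Z=\prod_i\mu_i(e^{f_i/\varepsilon}),\quad F=Ze^{-c/\varepsilon},\quad\theta=\frac Z\kappa .
$$
Then $\pi=F\alpha$. In this appendix, $\|\cdot\|$ is the $L^2$ norm under the product of the relevant $\alpha_i$. Since $\alpha(F)=1$,
$$
\theta\le F\le Z,\qquad\kappa^{-1}\le\theta\le1\le Z\le\kappa,\qquad\|F\|^2\le Z.
$$
Let $w_i(z)=\int F(z,\cdot)\,d\alpha_{-i}\in[\theta,Z]$. By (2), $w_i=\mu_i(e^{f_i/\varepsilon})e^{-f_i/\varepsilon}$. Hence $\mu_i=w_i\alpha_i$ and $p=F/\prod_iw_i$.

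We write $G=\sum_JG^J$ for the Hoeffding decomposition under $\alpha$. The component $G^J$ depends only on $x_J$ and has mean zero in each of these coordinates, and the components are orthogonal. We set $Q_iG=G-\int G\,d\alpha_i=\sum_{J\ni i}G^J$.

Define $\eta_i=\alpha_i((\sqrt{w_i}-1)^2)$ and $\chi_i=\alpha_i((w_i-1)^2/w_i)$. Then
$$
\sum_i\|w_i-1\|^2\le Z,\qquad\sum_i\eta_i\le\lambda,\qquad\sum_i\chi_i\le4\kappa\lambda.\tag{6}
$$
The first bound holds because $w_i-1=F^{\{i\}}$. The second follows from
$$
\sum_i\eta_i\le\sum_i\mathrm{KL}(\mu_i\|\alpha_i)\le\mathrm{KL}(\pi\|\alpha)\le\log Z.
$$
The third follows from the second and the identity $(w-1)^2/w=(1+w^{-1/2})^2(\sqrt w-1)^2$.

For $j\in[m]$ and $z\in\mathcal X_j$, define the following functions of $x_{-j}$:
$$
F_{-j}=\int F\,d\alpha_j,\qquad G_{j,z}=F(z,\cdot)-w_j(z)F_{-j}.
$$

**Lemma 5.** *Let $\mathcal N$ be a seminorm on $L^2(\alpha_{-j})$ with $\mathcal N\le\|\cdot\|$. Then*
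$$
\int\frac{\mathcal N(G_{j,z})^2}{w_j(z)}\,d\alpha_j(z)\le4\int\mathcal N\big(Q_jF(z,\cdot)\big)^2d\alpha_j(z)+18Z\eta_j .
$$

*Proof.* Write $w=w_j(z)$. We have $\|F(z,\cdot)\|^2\le Zw$ and $\|F_{-j}\|^2\le Z$.

Suppose $w<1/2$. Since $G_{j,z}$ is a difference of nonnegative functions,
$$
\mathcal N(G_{j,z})^2/w\le Z+Zw\le\tfrac32Z\le18Z(\sqrt w-1)^2 .
$$
Suppose $w\ge1/2$. Since $G_{j,z}=Q_jF(z,\cdot)-(w-1)F_{-j}$,
$$
\mathcal N(G_{j,z})^2/w\le4\,\mathcal N\big(Q_jF(z,\cdot)\big)^2+2(1+\sqrt2)^2Z(\sqrt w-1)^2 .
$$
Integrating over $z$ proves the claim. ∎

### A.2 Proof of Lemma 1

**Step 1: reduction to two marginals.** Regard $y=x_{-i}$ as a single variable. Let $\Phi(\nu)$ be the two-marginal value for the cost $c$ and the marginals $\nu$ and $\pi_{-i}$. Every coupling $\gamma$ of these satisfies
$$
\mathrm{KL}(\gamma\|\nu\otimes\mu_{-i})=\mathrm{KL}(\gamma\|\nu\otimes\pi_{-i})+\mathrm{KL}(\pi_{-i}\|\mu_{-i}).
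$$
Therefore
$$
S(\mu_1,\dots,\mu_{i-1},\nu,\mu_{i+1},\dots,\mu_m)\le\Phi(\nu)+\varepsilon\,\mathrm{KL}(\pi_{-i}\|\mu_{-i}).
$$
For $\nu=\mu_i$, equality holds and $\pi$ is the two-marginal optimizer.

Now subtract $\inf_{x_i}c(x_i,y)$ from the cost. This function is universally measurable, so it is Borel outside a $\pi_{-i}$-null set, which we discard. The subtraction shifts $\Phi$ by a constant, preserves the optimizers, and leaves a cost with values in $[0,\ell_i]$.

It thus suffices to treat $m=2$, $i=1$ and $0\le c\le L$, with $(\sqrt\kappa-1)^2$ in both bounds. From here on, $\Phi(\nu)=S(\nu,\mu_2)$.

**Step 2: a variance bound.** For fixed $y$, the function $F(\cdot,y)/w_1$ has $\mu_1$-mean $w_2(y)$. Its variance is at most its second moment about $1$. Hence
$$
V:=\int\operatorname{Var}_{\mu_1}\Big(\frac{F(\cdot,y)}{w_1}\Big)d\alpha_2(y)=\int\frac{(F-w_1w_2)^2}{w_1}\,d\alpha\le\int\frac{\operatorname{Var}_{\alpha_2}F(x,\cdot)}{w_1(x)}\,d\alpha_1(x).
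$$
The function $F(x,\cdot)$ has mean $w_1(x)$ and values in $[\theta,Z]$. By Lemma 7,
$$
V\le\max_{w>0}\frac{(Z-w)(w-\theta)}{w}=(\sqrt Z-\sqrt\theta)^2=\theta(\sqrt\kappa-1)^2.\tag{7}
$$
Part (i) follows, since $\chi^2(\pi\|\mu)=\int(F-w_1w_2)^2/(w_1w_2)\,d\alpha\le V/\theta$.

**Step 3: the bias for very large samples.** Let $\nu_N$ be the empirical measure of $N$ draws from $\mu_1$. We show that
$$
\mathbb E\Phi(\nu_N)-\Phi(\mu_1)\le b_N:=\varepsilon(\sqrt\kappa-1)^2N^{-1}+\varepsilon C_\kappa N^{-3/2},\tag{8}
$$
where $C_\kappa$ depends only on $\kappa$. In particular, (8) is uniform in $\mu_1$.

Put $\rho=\nu_N/w_1$, $A=\rho(1)$ and $s(y)=w_2(y)-\rho(F(\cdot,y))$. The probability measure
$$
\gamma^\circ=p\,(\nu_N\otimes\mu_2)=F\,(\rho\otimes\alpha_2)
$$
has marginals $\nu_N$ and $\mu_2-s\alpha_2$, so $\alpha_2(s)=0$. Let $\gamma$ be optimal for $(\nu_N,\mu_2)$. By (3), the left side of (8) equals $\varepsilon\,\mathbb E\,\mathrm{KL}(\gamma\|\gamma^\circ)$.

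By (2), $d\gamma/d\gamma^\circ=e^{t}$, where $t(x,y)=u(x)+v(y)$ and $\operatorname{osc}v\le2\lambda$. Since $e^t$ has conditional mean $1$ given $x$, we have $|t|\le2\lambda$ for $\nu_N$-almost every $x$. Let $\psi(t)=e^t-1-t\ge0$. Using $\gamma^\circ(e^t)=1$, then $F\ge\theta$ and $\alpha_2(s)=0$,
$$
\mathrm{KL}(\gamma\|\gamma^\circ)=\alpha_2(sv)-\gamma^\circ(\psi(t))\le\int\big[s\,t-\theta A\,\psi(t)\big]\,d\Big(\frac\rho A\otimes\alpha_2\Big).
$$
Write $b=\theta A$, and note that $b\ge\theta/Z=1/\kappa$. If $s\ge-b$, maximizing over $t\in\mathbb R$ bounds the integrand by $(b+s)\log(1+s/b)-s\le s^2/b$. If $s<-b$, the integrand is at most $2\lambda|s|\le2\lambda\kappa^3s^4$. Since $1/A\le1+\kappa|A-1|$,
$$
\mathrm{KL}(\gamma\|\gamma^\circ)\le\frac{\alpha_2(s^2)}{\theta}+\kappa^2|A-1|\,\alpha_2(s^2)+2\lambda\kappa^3\alpha_2(s^4).
$$
The first term has expectation $V/(\theta N)$. Both $s(y)$ and $A-1$ are averages of $N$ independent centered variables bounded by $\kappa$. So the other two terms have total expectation at most $C_\kappa N^{-3/2}$. Together with (7), this proves (8).

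**Step 4: from large samples to every $n$.** We compare a sample of size $n$ with repeated resampling of a much larger population.

Let $N\ge2$ be a multiple of $n$, and draw $X_1,\dots,X_N$ independently from $\mu_1$. Independently, let $\sigma_2,\sigma_3,\dots$ be independent uniformly random maps from $[N]$ to itself. Let $\nu^{(r)}$ be the empirical measure of $(X_{\sigma_2\circ\cdots\circ\sigma_r(k)})_{k\in[N]}$, where the composition is the identity for $r=1$. Given the past, $\nu^{(r+1)}$ is the empirical measure of $N$ draws from $\nu^{(r)}$. Applying (8) $r$ times gives
$$
\mathbb E\Phi(\nu^{(r)})\le\Phi(\mu_1)+rb_N .\tag{9}
$$

Write $\nu^{(r)}=\sum_k\omega_k\delta_{X_k}$. The weights $\omega$ are determined by the maps, so they are independent of the $X_k$. Let $R_r$ be the number of nonzero weights.

By (4), we always have $\mathbb E[\Phi(\nu^{(r)})\mid\omega]\ge\Phi(\mu_1)$. If $R_r\le n$, choose $n$ indices containing the support of $\omega$. Permuting the weights among these indices leaves the conditional expectation unchanged. Averaging over the permutations and using convexity gives $\mathbb E[\Phi(\nu^{(r)})\mid\omega]\ge\mathbb E\Phi(\widehat\mu_1)$. So (9) implies
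$$
\mathbb P(R_r\le n)\,\big(\mathbb E\Phi(\widehat\mu_1)-\Phi(\mu_1)\big)\le rb_N.\tag{10}
$$

The variable $R_r$ has the same law as the size of $\sigma_r\circ\cdots\circ\sigma_2([N])$. A random map sends a set of size $k\le N$ to a set of expected size
$$
N\big(1-(1-1/N)^k\big)\le k-\binom k2\frac1N+\binom k3\frac1{N^2}\le k-\frac{k(k-1)}{3N}.
$$
By Jensen's inequality, $y_r=\mathbb ER_r-1>0$ satisfies $y_{r+1}\le y_r-y_r^2/(3N)$. Hence $1/y_{r+1}\ge1/y_r+1/(3N)$, and $y_r\le3N/r$.

Take $r=6N/n$. Markov's inequality gives $\mathbb P(R_r>n)\le y_r/n\le1/2$. By (10), the bias is at most $12Nb_N/n$. Letting $N\to\infty$ proves (ii). ∎

### A.3 Proof of Lemma 2

Let $\rho_i=\widehat\mu_i/w_i$, and let $\rho_I=\otimes_{i\in I}\rho_i$ for $I\subseteq[m]$. Then $\mathbb E\rho_i=\alpha_i$, $\rho_i(w_i)=1$, $U=\rho_{[m]}(F)$ and $\pi^\circ=F\rho_{[m]}/U$. For bounded $g$,
$$
\operatorname{Var}\rho_i(g)=\frac1n\int\frac{(g-w_i\alpha_i(g))^2}{w_i}\,d\alpha_i.\tag{11}
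$$
The assumption on $n$ and (6) give $\kappa/n\le1/12$ and $\sum_i\chi_i/n\le1/3$.

**Step 1: second moments of products.** We claim that every bounded function $G$ of $x_I$ satisfies
$$
\mathbb E\,\rho_I(G)^2\le2\sum_{J\subseteq I}2^{-|J|}\|G^J\|^2.\tag{12}
$$
Since $g-w_i\alpha_i(g)=Q_ig-(w_i-1)\alpha_i(g)$ and $w_i\ge1/\kappa$, (11) gives
$$
\mathbb E\rho_i(g)^2\le\Big(1+\frac{2\chi_i}n\Big)\alpha_i(g)^2+\frac{2\kappa}n\|Q_ig\|^2\le e^{2\chi_i/n}\Big(\alpha_i(g)^2+\frac12\|Q_ig\|^2\Big).
$$
The left side is the quadratic form of the bounded positive operator $T_ig=(1-1/n)\alpha_i(g)+g/(nw_i)$ on $L^2(\alpha_i)$. So $T_i\preceq e^{2\chi_i/n}(\mathrm{Id}-Q_i/2)$. By independence of the datasets, $\mathbb E\rho_I(G)^2=\langle G,(\otimes_{i\in I}T_i)G\rangle$. Tensor products preserve the order of positive operators, and $e^{2/3}\le2$. This proves (12).

**Step 2: a recursive bound for the marginals of $\pi^\circ$.** Define
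$$
U_i(x_i)=\rho_{-i}(F(x_i,\cdot)),\quad\bar U_i=\alpha_i(U_i),\quad V_i=U_i-\bar U_iw_i,\quad W=\sum_i\mathbb E\|V_i\|^2 .
$$
The function $V_i$ does not depend on $\mathcal D_i$ and satisfies $\alpha_i(V_i)=0$. Also, $\bar U_i$ is the conditional mean of $U$ given the datasets other than $\mathcal D_i$, and $U-\bar U_i=\rho_i(V_i)$. By Lemma 8 and (11),
$$
\operatorname{Var}U\le\sum_i\mathbb E\rho_i(V_i)^2\le\frac W{\theta n}.\tag{13}
$$
Let $H_i=U_i-\bar U_i-(w_i-1)$ and $W'=\sum_i\mathbb E\|H_i\|^2$. Then $V_i=H_i-(\bar U_i-1)(w_i-1)$, and $\mathbb E(\bar U_i-1)^2\le\operatorname{Var}U$. So (6) and (13) give
$$
W\le2W'+2Z\operatorname{Var}U\le2W'+\frac{2\kappa}nW.
$$
As $W$ is finite, it follows that $W\le4W'$.

**Step 3: bounding $W'$.** For fixed $x_i$, the variable $H_i(x_i)$ equals $\rho_{-i}(Q_iF(x_i,\cdot))$ minus its mean. Apply Lemma 8 to the datasets $\mathcal D_j$ with $j\ne i$, and evaluate each conditional variance by (11). This gives
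$$
W'\le\frac1n\sum_j\int\frac{d\alpha_j(z)}{w_j(z)}\sum_{i\ne j}\int\mathbb E\Big[\rho_{[m]\setminus\{i,j\}}\big(Q_iG_{j,z}(x_i,\cdot)\big)^2\Big]d\alpha_i(x_i).
$$
By (12), the sum over $i$ is at most $2\,\mathcal N(G_{j,z})^2$, where
$$
\mathcal N(G)^2=\sum_J|J|\,2^{1-|J|}\|G^J\|^2\le\|G\|^2 .
$$
Here a component indexed by $J$ is counted once for each $i\in J$, and the geometric weight absorbs this multiplicity. The same happens in the sum over $j$:
$$
\sum_j\int\mathcal N\big(Q_jF(z,\cdot)\big)^2d\alpha_j(z)=\sum_J|J|(|J|-1)2^{2-|J|}\|F^J\|^2\le3Z .
$$
Lemma 5 and (6) now give $W'\le2(12Z+18Z\lambda)/n$. With (13),
$$
W\le\frac{144\,Z(1+\lambda)}n,\qquad\operatorname{Var}U\le\frac{144\,\kappa(1+\lambda)}{n^2}.\tag{14}
$$

The marginal errors of $\pi^\circ$ are $\widehat\mu_i-\pi_i^\circ=(Uw_i-U_i)\rho_i/U$. Define $D_i=\rho_i((U_i-Uw_i)^2)$. We have $U_i-Uw_i=V_i-\rho_i(V_i)w_i$ and $\rho_i(w_i^2)=\widehat\mu_i(w_i)\le Z$. By (13),
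$$
\sum_i\mathbb ED_i\le2W+\frac{2ZW}{\theta n}\le3W.\tag{15}
$$

**Step 4: from marginal errors to relative entropy.** By (2), $d\widehat\pi/d\pi^\circ$ is proportional to $e^u$, where $u=\sum_iu_i(x_i)$ and $\operatorname{osc}u_i\le2\lambda$. For a probability measure $\gamma$, let $\Lambda_\gamma(u)=\log\gamma(e^u)-\gamma(u)$. Then
$$
\mathrm{KL}(\widehat\pi\|\pi^\circ)=\sum_i(\widehat\mu_i-\pi^\circ_i)(u_i)-\Lambda_{\pi^\circ}(u).
$$
Let $A_i=\rho_i(1)$, $A=\prod_iA_i$ and $\bar\rho_i=\rho_i/A_i$. Since $F\ge\theta$, the measure $\pi^\circ$ is a mixture that gives weight $\theta A/U$ to $\otimes_i\bar\rho_i$. The map $\gamma\mapsto\Lambda_\gamma(u)$ is nonnegative and concave. Together with Lemma 6, this gives
$$
\Lambda_{\pi^\circ}(u)\ge\frac{\theta A}U\sum_i\Lambda_{\bar\rho_i}(u_i)\ge\frac{\theta A}{2U(1+\lambda)}\sum_i\operatorname{Var}_{\bar\rho_i}u_i .
$$
The measure $\widehat\mu_i-\pi_i^\circ$ has total mass zero. By Cauchy–Schwarz,
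$$
(\widehat\mu_i-\pi_i^\circ)(u_i)\le\frac1U\sqrt{D_iA_i\operatorname{Var}_{\bar\rho_i}u_i}.
$$
Maximizing over each variance yields
$$
\mathrm{KL}(\widehat\pi\|\pi^\circ)\le\frac{1+\lambda}{2\theta AU}\sum_iA_iD_i.\tag{16}
$$

**Step 5: the event $E$.** Let $E=\{U\ge\frac12,\ A\ge\frac12,\ \max_iA_i\le2\}$. By (14), (15) and (16),
$$
\mathbb E\big[\mathrm{KL}(\widehat\pi\|\pi^\circ)\mathbf 1_E\big]\le\frac{12(1+\lambda)W}\theta\le\frac{C(1+\lambda)^2\kappa}n .
$$
The $A_i$ are independent, with mean $1$ and variance $\chi_i/n$. Hence $\operatorname{Var}A\le e^{\sum_i\chi_i/n}-1\le2\sum_i\chi_i/n$. By Chebyshev's inequality, (6) and (14),
$$
\mathbb P(E^c)\le4\operatorname{Var}U+4\operatorname{Var}A+\sum_i\frac{\chi_i}n\le\frac{C(1+\lambda)\kappa}n .
$$
Finally, $f_i+\varepsilon\log w_i$ is constant, and $w\log^2w\le(w-1)^2$ for $w>0$. So $\mathbb EY^2\le\varepsilon^2\sum_i\|w_i-1\|^2/n\le\varepsilon^2\kappa/n$. ∎

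### A.4 Proof of Lemma 3

**Step 1: a planted distribution.** Draw $\xi\sim\pi$ and a sign $B\in\{-1,1\}$ with conditional mean $\varphi(\xi)/2$. Independently for each $i$, form $\mathcal D_i$ by placing $\xi_i$ at a uniformly random position and filling the other positions with independent draws from $\mu_i$.

Let $\mathsf Q$ be the law of $(B,\mathcal D_1,\dots,\mathcal D_m)$. Let $\mathsf P$ be the product of the law of $B$ and the true law of the data. For $b=\pm1$, put
$$
q_b=\tfrac12+\tfrac b4\,\pi^\circ(\varphi),\qquad\bar q_b=\tfrac12+\tfrac b4\,\pi(\varphi).
$$
Averaging over the planted positions shows that $d\mathsf Q/d\mathsf P=Uq_B/\bar q_B$. Relative entropy dominates squared Hellinger distance. So, with expectations under the true law of the data,
$$
\mathrm{KL}(\mathsf Q\|\mathsf P)\ge\mathbb E\sum_b\big(\sqrt{Uq_b}-\sqrt{\bar q_b}\big)^2\ge\mathbb E\Big[1-\Big(\sum_b\sqrt{q_b\bar q_b}\Big)^2\Big]\ge\frac{\mathbb E(\pi^\circ(\varphi)-\pi(\varphi))^2}{16}.\tag{17}
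$$
The second inequality minimizes over $U\ge0$. The third uses $\mathrm{TV}(q,\bar q)^2\le1-(\sum_b\sqrt{q_b\bar q_b})^2$.

**Step 2: the chain rule.** Let $r_i$ be the density, with respect to $\mu_i$, of $\xi_i$ given $(B,\xi_{<i})$. Under the same conditioning, $\mathcal D_i$ is independent of $\mathcal D_{<i}$ and has density $\widehat\mu_i(r_i)$ with respect to $\mu_i^{\otimes n}$. Its $\chi^2$-divergence from $\mu_i^{\otimes n}$ is $(\mu_i(r_i^2)-1)/n$. The chain rule, convexity and $\mathrm{KL}\le\chi^2$ give
$$
\mathrm{KL}(\mathsf Q\|\mathsf P)\le\frac1n\sum_i\big(\mathbb E\,\mu_i(r_i^2)-1\big),
$$
where the expectation is over $(B,\xi)$.

Let $p_i=d\pi_{\le i}/d(\pi_{<i}\otimes\mu_i)$ and $M_i=\mathbb E_\pi[\varphi\mid x_{\le i}]$. Bayes' rule gives $r_i=p_i\,(2+BM_i)/(2+BM_{i-1})$. Summing over the two values of $B$,
$$
\mathbb E\,\mu_i(r_i^2)=\pi\big(p_i(1+\zeta_i)\big),\qquad\zeta_i=\frac{(M_i-M_{i-1})^2}{4-M_{i-1}^2}\le\frac43 .
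$$
We have $\pi(p_i)=1+\Xi_i$. Since $t^2\le4(t-1)^2$ for $t>2$, we also have $\pi(p_i\mathbf 1\{p_i>2\})\le4\Xi_i$. Hence
$$
\pi(p_i\zeta_i)\le2\pi(\zeta_i)+\tfrac{16}3\,\Xi_i .
$$
Martingale increments are orthogonal, so $\sum_i\pi(\zeta_i)\le1/3$. Thus $\mathrm{KL}(\mathsf Q\|\mathsf P)\le(1+7\Xi)/n$, and (17) completes the proof. ∎

### A.5 Proof of Lemma 4

Let $F_j=\mathbb E_\alpha[F\mid x_{\le j}]$, which is the density of $\pi_{\le j}$ and is at least $\theta$. Define the seminorm $\mathcal N_j(G)=\|\mathbb E_\alpha[G\mid x_{<j}]\|$. By Lemma 5,
$$
\Xi_j=\int\frac{(F_j-w_jF_{j-1})^2}{w_jF_{j-1}}\,d\alpha\le\frac1\theta\int\frac{\mathcal N_j(G_{j,z})^2}{w_j(z)}\,d\alpha_j(z)\le\frac{4\|F_j-F_{j-1}\|^2+18Z\eta_j}\theta .
$$
Now sum over $j$, using $\sum_j\|F_j-F_{j-1}\|^2\le\|F\|^2\le Z$ and (6). This gives $\Xi\le(4+18\lambda)\kappa$. ∎

## Appendix B: Proofs of the Lower Bounds

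### B.1 Proof of Theorem 2

**Step 1: one pair.** Let $K=e^{\ell/\varepsilon}$ and $k=\lceil K\rceil$, so that $2\le k\le n$. Take $\mu_1=\mu_2$ uniform on $[k]$ and $c(x,y)=\ell\,\mathbf 1\{x\ne y\}$. The potentials are constant, and
$$
\pi(\cdot\mid x)=\sigma\delta_x+(1-\sigma)\mu_2,\qquad\sigma=\frac{K-1}{K+k-1}\ge\frac{K-1}{2K}.
$$
The probability measure $p\,(\widehat\mu_1\otimes\mu_2)$ has second marginal $\mu_2+\sigma(\widehat\mu_1-\mu_1)$. Use (4) for the first inequality below, and (3), data processing and Pinsker's inequality for the second:
$$
\mathbb E\widehat S-S\ge\mathbb ES(\widehat\mu_1,\mu_2)-S\ge\frac{\varepsilon\sigma^2}2\,\mathbb E\|\widehat\mu_1-\mu_1\|_1^2 .
$$
Lemma 9 gives $\mathbb E\|\widehat\mu_1-\mu_1\|_1\ge\sqrt{(k-1)/(2n)}\ge\sqrt{k/(4n)}$. Also $\sigma^2k\ge(K-1)^2/(4K)\ge(\sqrt K-1)^2/4$. So the bias is at least $\varepsilon(\sqrt K-1)^2/(32n)$.

Adding marginals on which the cost does not depend changes neither $S$ nor $\widehat S$. This proves the second claim.

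**Step 2: many pairs.** Sum this cost over $\lfloor m/2\rfloor\ge m/3$ disjoint pairs of coordinates. By (3), the product of the pairwise optimizers is optimal, for both the true and the empirical marginals. The biases therefore add, which proves the first claim. ∎

### B.2 Proof of Theorem 3

We apply Lemma 10, comparing uniform marginals with an alternative in which $k$ of the marginals have mean $\delta$. The relative entropy of the alternative data law with respect to the uniform one is at most $nk\delta^2$.

**Step 1: two simple instances.** For the value, take $c(x)=\frac\ell2\sum_ix_i$, $k=m$ and $\delta=(mn)^{-1/2}$. The two values differ by $\frac\ell2\sqrt{m/n}$, which proves the last claim of the theorem.

For the coupling, taking $c=0$, $\varphi(x)=x_1$, $k=1$ and $\delta=n^{-1/2}$ gives the lower bound $1/(Cn)$.

From now on, let $a=\ell/(2\varepsilon)\le1/2$, and let $k\ge m/2$ be the largest odd integer not exceeding $m$. If $a^2k<1$, then $m\ell^2/\varepsilon^2<8$ and the bound $1/(Cn)$ suffices. So assume $a^2k\ge1$.

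**Step 2: construction of the hard instance.** Set
$$
T=\sum_{i\le k}x_i,\qquad c=\frac\ell2|T|,\qquad\varphi=\operatorname{sign}T,\qquad\pi_h(x)\propto e^{-a|T|+hT}\quad(0\le h\le a/2).
$$
Then $\ell_i\le\ell$ for all $i$. By (3), $\pi_h$ is the optimal coupling of its own marginals. The first $k$ marginals have mean $\delta_h=\pi_h(T)/k$, and any remaining one is uniform. Let $d_h=\pi_h(\varphi)$, and note that $d_0=\delta_0=0$.

**Step 3: the marginals move little.** Let $b(t)$ be the probability that $T=t$ under the uniform distribution. It is nonincreasing on the positive odd integers. For $h>0$, the ratio $\pi_h(T)/d_h$ is the mean of $t$ under the weights $b(t)e^{-at}\sinh(ht)$ on these integers. Dividing the weights by $te^{-at/2}$ gives
$$
b(t)\,e^{-(a/2-h)t}\,\frac{1-e^{-2ht}}{2t},
$$
which is nonincreasing in $t$. Reweighting by a nonincreasing function cannot increase the mean. Therefore, with sums over positive odd $t$,
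$$
\frac{\pi_h(T)}{d_h}\le\frac{\sum_tt^2e^{-at/2}}{\sum_tte^{-at/2}}=2\coth\frac a2-\tanh\frac a2\le\frac5a .
$$
It follows that
$$
nk\delta_h^2\le\frac{25\,n\,d_h^2}{a^2k}.\tag{18}
$$

**Step 4: the target moves by a constant.** Under the uniform distribution, $b\le k^{-1/2}$ and $T$ is odd. Hence $\mathbb P(|T|<t_0)\le2t_0/\sqrt k$ for every $t_0>0$.

Chebyshev's inequality gives $\mathbb P(|T|\le2\sqrt k)\ge3/4$. For $x\ge2$, the number of positive odd integers up to $x$ lies in $[x/4,x]$. Since $b$ is nonincreasing and $4\le2/a\le2\sqrt k$,
$$
\mathbb P(|T|\le2/a)\ge\frac34\cdot\frac{1/(2a)}{2\sqrt k}=\frac3{16a\sqrt k}.
$$
Consequently,
$$
\pi_0(|T|<t_0)\le\frac{\mathbb P(|T|<t_0)}{e^{-2}\,\mathbb P(|T|\le2/a)}\le80\,a\,t_0,
$$
and the right side equals $1/2$ for $t_0=1/(160a)$.

Both $\tanh(h|T|)$ and $\cosh(hT)$ increase with $|T|$, so they are nonnegatively correlated. Thus
$$
d_h=\frac{\pi_0(\tanh(h|T|)\cosh(hT))}{\pi_0(\cosh(hT))}\ge\pi_0\big(\tanh(h|T|)\big).
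$$
In particular, $d_{a/2}\ge d_\star:=\frac12\tanh\frac1{320}$.

**Step 5: conclusion.** By continuity, some $h\in(0,a/2]$ has $d_h=\min\{d_\star,\frac a5\sqrt{k/n}\}$. By (18), the relative entropy between the two data laws is at most $1$. Lemma 10 gives the lower bound $\min\{1,a^2k/n\}/C$. Since $1+m\ell^2/\varepsilon^2\le9a^2k$, the theorem follows. ∎

## Appendix C: Supporting Lemmas

**Lemma 6 (cf. [23]).** *If $\gamma$ is a probability measure and $\operatorname{osc}u\le b$, then $\log\gamma(e^u)-\gamma(u)\ge\operatorname{Var}_\gamma(u)/(2+b)$.*

*Proof.* We may assume $b>0$. The probability measure $\gamma_t\propto e^{tu}\gamma$ satisfies $\gamma_t\ge e^{-tb}\gamma$ for $t\ge0$. By Taylor's formula,
$$
\log\gamma(e^u)-\gamma(u)=\int_0^1(1-t)\operatorname{Var}_{\gamma_t}(u)\,dt\ge\frac{e^{-b}-1+b}{b^2}\operatorname{Var}_\gamma(u).
$$
The fraction is at least $1/(2+b)$, since this inequality is equivalent to $\tanh(b/2)\le b/2$. ∎

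**Lemma 7 (Bhatia–Davis [19]).** *A random variable with values in $[a,b]$ and mean $w$ has variance at most $(b-w)(w-a)$.*

**Lemma 8 (Efron–Stein; [24, Chapter 3]).** *Let $G$ be a square-integrable function of independent variables $\xi_1,\dots,\xi_r$. Then $\operatorname{Var}G\le\sum_j\mathbb E\operatorname{Var}(G\mid\xi_{-j})$. If changing $\xi_j$ alone changes $G$ by at most $a_j$, then $\operatorname{Var}G\le\frac14\sum_ja_j^2$.*

**Lemma 9 ([25]).** *If $X\sim\mathrm{Bin}(n,q)$ with $n\ge2$ and $1/n\le q\le1-1/n$, then $\mathbb E|X-nq|\ge\sqrt{nq(1-q)/2}$.*

**Lemma 10 (Two-point Method; [26, Chapter 2]).** *Suppose that two data laws have relative entropy at most $1$, and that the corresponding targets differ by $d$. Then every estimator has mean squared error at least $d^2/(16e)$ under one of them.*
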